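# Learning over Solvable Groups in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding the large Fourier coefficients of a bounded function on a finite group, using membership queries. Boneh solved it for powers of a fixed $p$-group and sketched an extension to nilpotent groups. His algorithm discards all representations of large degree, and his time bound for coefficients of size $\theta$ is at least of order $\theta^{-12}$.

We give an algorithm for every solvable group, and for powers of an arbitrary finite group. For any fixed $\gamma>0$, its running time on a solvable group $G$ is $\theta^{-2-\gamma}$ times a polynomial in $\log|G|$ and the largest prime factor of $|G|$. The exponent $2$ is optimal. The algorithm also finds the coefficients of representations of exponential degree, which cannot be ignored outside the nilpotent case.

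## 1 Introduction

Many algorithms for learning under the uniform distribution work by locating the large Fourier coefficients of the target. Goldreich and Levin [11] and Kushilevitz and Mansour [17] showed how to do this on $\mathbb Z_2^n$. Boneh [3] extended their method to bases that come from representations of non-abelian groups. We use the same learning model.

**Definition 1.1** *An algorithm* learns *$f:G\to\{-1,1\}$ if, given $\epsilon,\delta>0$ and the values of $f$ at points of its choice, it outputs with probability at least $1-\delta$ a hypothesis that differs from $f$ on at most an $\epsilon$ fraction of $G$.*

Choose unitary matrices for each irreducible representation $\rho$ of $G$, and let $d_\rho$ be its degree. The functions $\sqrt{d_\rho}\,\rho_{kl}$ form a basis $\mathcal B_G$ that is orthonormal for $(f,g)=\mathrm E_x f(x)\overline{g(x)}$. Put $L_G(f)=\sum_{b\in\mathcal B_G}|(f,b)|$. Boneh's theorem is that $f$ can be learned in time polynomial in $n$, $L_G(f)$ and $1/\epsilon$ when $G=H^n$ for a fixed $p$-group $H$. He also sketches an extension to nilpotent groups whose representations can be evaluated.

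This result has two limitations. First, it uses monomial matrices, for which a coefficient of degree $d$ is at most $d^{-1/2}$. Large degrees can then be discarded. This step fails for groups only slightly beyond the nilpotent ones. In Section 5 we give a group with a $2$-subgroup of index three, and a boolean function with $L_G(f)<3$ that has two thirds of its squared norm in exponential degree. Second, the algorithm is slow. To find the coefficients of size at least $\theta$, it makes up to $O(n\theta^{-2})$ tests with about $\theta^{-10}$ samples each, although there are at most $\theta^{-2}$ such coefficients.

We remove both limitations. A query, a group multiplication and an arithmetic operation each count as one step. Basis functions are taken up to factors of modulus one, which do not affect $L_G$.

**Theorem 1.1** *Let $G$ and $\mathcal B_G$ be of one of the following kinds.*

*(a) $G$ is any solvable group, given by a composition series of length $n$ as in Section 3. The basis is the one adapted to this series, and $q$ is the largest prime factor of $|G|$.*

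*(b) $G=H^n$, where $H$ is any group of order $q$, given with arbitrary unitary matrices for its irreducible representations. The basis is the tensor product basis.*

*Let $\theta,\gamma,\delta\in(0,1]$, and let $f:G\to\mathbb C$ satisfy $|f|\le1$. With probability at least $1-\delta$, a randomized algorithm lists all $b\in\mathcal B_G$ with $|(f,b)|\ge\theta$, lists none with $|(f,b)|<\theta/4$, and estimates each listed coefficient to within $\theta/8$. Its running time is*
$$\theta^{-2-\gamma}\,\bigl(nq\log(4/\theta)\bigr)^{O(1/\gamma^2)}\log(2/\delta).\tag{1}$$

The degrees of the representations do not enter (1). In case (a) the algorithm is given no information about the representations. It follows that, for fixed $\gamma$, boolean functions with $L_G(f)\le L$ are learnable in time $(L/\epsilon)^{2+\gamma}\,\mathrm{poly}(n,q,\log(2/\delta))$. On each of these groups $\Omega(L^2/q)$ queries are necessary, provided $L^2\le|G|$.

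Most later work on this problem concerns abelian groups. Akavia, Goldwasser and Safra [1] obtained polynomial time on all of them. Time nearly linear in the number of coefficients is known for $\mathbb Z_2^n$ [18] and for cyclic $2$-groups [13], and [4, 6] treat grids of arbitrary dimension. There are also algorithms, polynomial in the sparsity, for bounded product bases [7] and for Jacobi polynomials with separated frequencies [10]. For non-abelian groups there are fast algorithms for the full transform [2, 20], including a recent quasi-linear one for solvable groups [21]. These take time at least $|G|$. For individual matrix coefficients on non-abelian groups that are not direct powers, we know of no published improvement on [3].

Our proof has two parts. We show that $\mathcal B_G$ *branches*: each coset in a tower of subgroups has its own orthonormal basis, and basis functions restrict to multiples of basis functions. We then give an almost linear time algorithm for every branching basis, whether or not it comes from a group.

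Several ingredients have earlier sources. Branching is an exact, rank-one relative of the property behind butterfly algorithms [5]. The description of an abelian section by a twisted group algebra is classical Clifford theory [8, 16], and is used for the full transform in [21]. Screening candidates on randomly chosen subcubes goes back to [11, 12]. Trading the number of random base points against the precision used at each one is an idea of Levin, and multiscale tests of this kind appear in [6].

## 2 Learning functions using a branching basis

Let $X$ be a finite set with nested partitions $\mathcal P_0,\dots,\mathcal P_n$, where $\mathcal P_0$ consists of singletons and $\mathcal P_n=\{X\}$. We call the parts *cells*. Assume that each cell of $\mathcal P_j$ is a union of at most $q$ cells of $\mathcal P_{j-1}$, its *subcells*. Throughout, $n\ge1$ and $q\ge2$. Inner products on a cell are taken with respect to the uniform distribution on that cell.

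**Definition 2.1** *A* branching system *assigns to each cell $C$ an orthonormal basis $\mathcal B_C$ of the functions on $C$, with $\mathcal B_{\{x\}}=\{1\}$. For every subcell $D$ of $C$ we require the following.*

1. *For $b\in\mathcal B_C$, the restriction $b|_D$ is either zero or a nonzero multiple of some $b'\in\mathcal B_D$. In the second case we say that $b$* extends *$b'$.*
2. *Each $b'\in\mathcal B_D$ has at most $q$ extensions.*

**Definition 2.2** *The system has* cost $T$ *if the basis functions have unique names and each of the following takes time at most $T$: sampling a point of a cell; listing the subcells and locating a point among them; comparing two names; computing a restriction, including the multiple; and listing the extensions of a function.*

Fix $f:X\to\mathbb C$ with $|f|\le1$. For $b\in\mathcal B_C$, write $c_C(b)=\mathrm E_{x\in C}f(x)\overline{b(x)}$. Call $b$ *$t$-heavy* if $|c_C(b)|\ge t$. By Parseval's identity each cell has at most $t^{-2}$ functions that are $t$-heavy.

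A point $x\in C$ determines a path of cells $C=C_0\supseteq C_1\supseteq\dots\supseteq C_\ell=\{x\}$, with $\ell\le n$. For $b\in\mathcal B_C$, write
$$b|_{C_i}=a_ib_i,\qquad b_i\in\mathcal B_{C_i},\qquad c_i=c_{C_i}(b_i).$$
If the restriction vanishes, put $a_i=c_i=0$. A *stopping time* is a function $\tau(x)\in\{0,\dots,\ell\}$ such that the event $\tau=i$ depends only on $C_i$.

**Lemma 2.1** *For uniform $x\in C$ and every stopping time $\tau$,*
$$\mathrm E\,[\overline{a_\tau}\,c_\tau]=c_C(b),\qquad \mathrm E\,|a_\tau|^2=1.$$

**Proof** The cells $C_\tau$ partition $C$. On such a cell, $\overline{a_\tau}c_\tau$ is the average of $f\bar b$, and $|a_\tau|^2$ is the average of $|b|^2$. □

This identity for $\mathrm E|a_\tau|^2$ is our only control on the size of basis functions. We never need to bound their maximum.

Call a list of members of $\mathcal B_X$, with estimates $\tilde c_b$, a *$\theta$-list* if it meets the three guarantees of Theorem 1.1. Write $L(\varphi)=\sum_{b\in\mathcal B_X}|(\varphi,b)|$. The next lemma is the usual reduction from learning [17, 3], in a form that allows noise.

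**Lemma 2.2** *Let $g=\sum\tilde c_b\,b$, summed over a $\theta$-list. Then every $\varphi:X\to\mathbb C$ satisfies*
$$\|f-g\|^2\le\|f-\varphi\|^2+2\theta L(\varphi).$$
*If $f$ is boolean, then $\Pr[f\ne\operatorname{sign}\operatorname{Re}g]\le\|f-g\|^2$.*

**Proof** Whether or not $b$ is listed, $|(f-g,b)|\le\min(|(f,b)|,\theta)$. The function $z\mapsto\min(|z|,\theta)^2$ is $2\theta$-Lipschitz. Hence
$$|(f-g,b)|^2\le|(f-\varphi,b)|^2+2\theta|(\varphi,b)|,$$
and we sum over $b$. For the last claim, a wrong sign at $x$ forces $|f(x)-g(x)|\ge1$. □

## 3 Group Representations

**Definition 3.1** *A tower $1=N_0<N_1<\dots<N_n=G$ with all indices at most $q$ is* admissible *if it can be cut into consecutive segments, called* layers, *as follows. The two ends $M<N$ of each layer are normal in $G$. Moreover, either the layer is a single step, or $N/M$ is abelian and every step of the layer has prime index.*

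Every normal series with factors of order at most $q$ is admissible. A solvable group has a normal series with elementary abelian factors, and any composition series refining it is admissible.

In case (a) of Theorem 1.1, the group is given by such a series, with its layers, and by elements $g_j$ with $N_j=\langle g_1,\dots,g_j\rangle$. Elements are written as normal words $g_n^{x_n}\cdots g_1^{x_1}$, and we have a routine that multiplies them. This is the standard way to compute in a solvable group [14].

Unitary matrices for the irreducible representations of all the $N_j$ are *adapted* if the restriction of each one from $N_j$ to $N_{j-1}$ is block diagonal, with blocks among the matrices chosen for $N_{j-1}$. Such a choice always exists, by complete reducibility. We fix one, and let $\mathcal B_G$ be the resulting basis. The cells are the left cosets $xN_j$.

**Theorem 3.1** *For every admissible tower and every adapted choice of matrices, $\mathcal B_G$ is the top basis of a branching system.*

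**Theorem 3.2** *In both cases of Theorem 1.1, $\mathcal B_G$ is the top basis of a branching system of cost $\mathrm{poly}(n,q)$.*

Case (b) of Theorem 3.2 is immediate. On a coset of $H^j$ we use products of $j$ members of $\mathcal B_H$. Restriction evaluates the last factor, and extension appends a factor. Case (a) is proved in the appendix.

To prove Theorem 3.1 we need two lemmas. Identify a function $\varphi$ with the element $\sum_g\varphi(g)g$ of the group algebra $\mathbb C[G]$, where $g^*=g^{-1}$. Write $\mathbb C[Y]$ for the functions supported on $Y$.

For a term $N$ of the tower, the elements $e^\sigma_{kl}=(d_\sigma/|N|)\,\sigma_{kl}$ are matrix units of $\mathbb C[N]$. Let $\mathcal E(N)$ be the set of diagonal units $e^\sigma_{kk}$. These are orthogonal, self-adjoint, primitive idempotents with sum $1$. Because the matrices are adapted, each $e\in\mathcal E(N_{j-1})$ is a sum of members of $\mathcal E(N_j)$, and hence of $\mathcal E(N)$ for any later term $N$. We say that these members *refine* $e$.

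**Lemma 3.1** *Let $M$ be a term of the tower that is normal in $G$, and let $x\in G$. Then $\mathbb C[xM]$ is the orthogonal sum of the spaces $e_1\mathbb C[xM]e_2$ with $e_1,e_2\in\mathcal E(M)$. Each has dimension at most one. If nonzero, it is spanned by an element $u$ with $u^*u=e_2$ and $uu^*=e_1$.*

**Proof** Since $M$ is normal, left and right multiplication by members of $\mathcal E(M)$ preserve $\mathbb C[xM]$. They are commuting orthogonal projections, which gives the decomposition. Next,
$$e_1\mathbb C[xM]e_2=x\,(x^{-1}e_1x)\,\mathbb C[M]\,e_2.$$
Both $x^{-1}e_1x$ and $e_2$ have rank one in $\mathbb C[M]$, which is a sum of matrix algebras. So the dimension is at most one.

For a nonzero $u$ in this space, $u^*u\in e_2\mathbb C[M]e_2$ is a positive multiple of $e_2$. Scale $u$ so that $u^*u=e_2$. Then $uu^*$ is a nonzero projection in $\mathbb Ce_1$, and therefore equals $e_1$. □

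We call the nonzero spaces of Lemma 3.1 *lines*, and we call such elements $u$ *unitary*. Products and adjoints of unitary elements with matching idempotents are again unitary.

Now let $M=S_0<S_1<\dots<S_k=N$ be an abelian layer with prime steps, and let $e\in\mathcal E(M)$. Put $R_e=e\mathbb C[N]e$. The cosets $a\in N/M$ with $e\mathbb C[a]e\ne0$ form a subgroup $A_e$. Choose a unitary $u_a$ in each of these lines. The $u_a$ form a basis of $R_e$. Since $A_e$ is abelian, they commute up to scalars.

**Lemma 3.2** *There is a subgroup $I_e\le A_e$ such that the $u_a$ with $a\in I_e$ span a commutative algebra. Its minimal idempotents are exactly the members of $\mathcal E(N)$ that refine $e$.*

**Proof** Conjugation by each $u_b$ is diagonal in the basis $(u_a)$. So the center of $e\mathbb C[S_i]e$ is spanned by those $u_a$ that it contains. The centers for $i=0,\dots,k$ commute with one another. They generate an algebra $\mathcal A_e$, spanned by the $u_a$ with $a$ in some subgroup $I_e$.

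The restriction of an irreducible representation to a normal subgroup of prime index is multiplicity free [16, Chapter 6]. Hence each member of $\mathcal E(S_i)$ is the product of a member of $\mathcal E(S_{i-1})$ and a minimal central idempotent $z_i$ of $\mathbb C[S_i]$. A refinement of $e$ in $\mathcal E(N)$ therefore equals $(ez_1)\cdots(ez_k)$, which lies in $\mathcal A_e$. These refinements are primitive and sum to the identity $e$ of $\mathcal A_e$. So they are its minimal idempotents. □

The proof also shows that in case (a) the sets $\mathcal E(N_j)$, and hence $\mathcal B_G$, depend only on the tower.

**Proof of Theorem 3.1:** If $M$ is an end of a layer, let $\mathcal B_{xM}$ consist of one unit vector from each line in $\mathbb C[xM]$. For $M=G$ this is $\mathcal B_G$, and for $M=1$ we take the constant $1$.

Consider first a layer $M<N$ with a single step. Let $b\in\mathcal B_{xN}$ lie in $e_1'\mathbb C[xN]e_2'$, where $e_i'$ refines $e_i\in\mathcal E(M)$. Then $b=e_1be_2$. Restriction to a coset $yM$ commutes with multiplication by $\mathbb C[M]$ on either side. So $b|_{yM}$ lies in $e_1\mathbb C[yM]e_2$, which proves condition 1. All extensions of the function spanning this space lie in $e_1\mathbb C[xN]e_2$. That space has dimension at most $[N:M]\le q$, which proves condition 2.

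Now consider an abelian layer $M=S_0<\dots<S_k=N$. Fix a coset $xN$ and idempotents $e_1,e_2\in\mathcal E(M)$ with $V=e_1\mathbb C[xN]e_2\ne0$. The space $V$ is a sum of lines, at most one over each coset of $M$ in $xN$. Let $\Gamma$ be the group of operators
$$v\longmapsto\zeta\,u_a\,v\,u_b\qquad(a\in I_{e_1},\ b\in I_{e_2},\ |\zeta|=1)$$
on $V$, where $u_a\in R_{e_1}$ and $u_b\in R_{e_2}$. By Lemma 3.2 this is an abelian group of unitary operators.

The displayed operator moves the line over a coset $c$ to the line over $c\cdot(x^{-1}ax)b$. Since $N/M$ is abelian, the *shift* $(x^{-1}ax)b$ does not depend on $c$, and it defines a homomorphism $\Gamma\to N/M$. Let $\Gamma_i$ be the preimage of $S_i/M$. Then $[\Gamma_i:\Gamma_{i-1}]\le q$.

Each $\Gamma_i$-orbit of lines lies over a single coset of $S_i$. On the span of an orbit, the joint eigenspaces of $\Gamma_i$ have dimension one, because an eigenvector with given eigenvalues is determined by its component in one line. Let $\mathcal B_{yS_i}$ consist of one unit vector from each such eigenspace, for all orbits over $yS_i$ and all $e_1,e_2$. This is an orthonormal basis.

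For $i=0$ it is the basis of lines already chosen. The same holds for $i=k$. Indeed, by Lemma 3.2 every eigenvector of $\Gamma$ lies in a space $e_1'Ve_2'=e_1'\mathbb C[xN]e_2'$ with $e_1',e_2'\in\mathcal E(N)$.

It remains to check the two conditions. Suppose two lines of one $\Gamma_i$-orbit lie over the same coset of $S_{i-1}$. An operator carrying one to the other has its shift in $S_{i-1}/M$, so it belongs to $\Gamma_{i-1}$. Thus a member of $\mathcal B_{yS_i}$ restricts on a subcell either to zero or to a $\Gamma_{i-1}$-eigenvector supported on one $\Gamma_{i-1}$-orbit. This is condition 1.

The extensions of that eigenvector all live on the same $\Gamma_i$-orbit. Their eigenvalues form distinct characters of $\Gamma_i$ that agree on $\Gamma_{i-1}$. So there are at most $[\Gamma_i:\Gamma_{i-1}]\le q$ of them. □

## 4 Finding the Large Coefficients

**Theorem 4.1** *For every branching system of cost $T$, a $\theta$-list can be found with probability at least $1-\delta$ in $T$ times the bound (1).*

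Together with Theorem 3.2, this proves Theorem 1.1. By Theorem 3.1 it also applies to any other admissible tower for which restrictions and extensions can be computed.

We begin with an overview. Estimating $t^{-2}$ coefficients to within $t$ by sampling points takes time $t^{-4}$. Instead, we follow each function down a random path, and stop just before its coefficient could reach a larger threshold $s$. Only about $s^{-2}$ functions can stop at a given cell, so we estimate them together by a recursive call at precision $s$. By Lemma 2.1, about $(s/t)^2$ paths suffice. The recursive work is then of order $(s/t)^2s^{-2}=t^{-2}$.

To know where to stop, we need the $s$-heavy functions of the nearby cells. These come from a second recursion, which travels up random paths.

Put $\eta=\theta^2/(20n)$. Let $\alpha\ge2$ and $\kappa\ge128$ be integers, to be fixed later. Every call uses fresh randomness. There are two auxiliary routines.

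**MARK**$(C,s)$ returns $\{1\}$ if $C\in\mathcal P_0$. Otherwise it runs HEAVY$(D,s)$ on each subcell $D$ of $C$, and returns all extensions of the functions found.

**SIFT**$(C,Q,t)$ runs MEAN$(C,Q,t/32)$ a total of $O(\log((1+|Q|)/\eta))$ times. For each $b\in Q$ it takes the medians of the real and imaginary parts of the results. It returns the functions whose estimate has modulus at least $3t/8$, with their estimates. If there are more than $16/t^2$ of them, it returns the empty set instead.

**Algorithm** MEAN$(C,Q,t)$

Input: A cell $C$, a set $Q\subseteq\mathcal B_C$ and a precision $t$.

Output: An estimate of $c_C(b)$ for each $b\in Q$.

1. If $Q$ is empty, stop. If $C=\{x\}\in\mathcal P_0$, return $f(x)$.
2. Perform $3\kappa^2$ independent trials of the following.
   - (a) Pick a uniform $x\in C$, with path $C_0,\dots,C_\ell$.
   - (b) For each $i$, compute $J_i=\text{MARK}(C_i,\kappa t)$ and $Z_i=\text{MEAN}(C_i,J_i,\kappa t)$.
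   - (c) For each $b\in Q$, let $\tau$ be the first $i$ with $a_i=0$ or $b_i\in J_i$. Record $\overline{a_\tau}Z_\tau(b_\tau)$, which is read as $0$ if $a_\tau=0$.
3. For each $b$, return the average of the recorded values.

**Algorithm** HEAVY$(C,t)$

Input: A cell $C$ and a threshold $t$.

Output: At most $16/t^2$ members of $\mathcal B_C$, intended to include all the $t$-heavy ones.

1. If $t>1$, return the empty set.
2. Perform $\lceil8\alpha^2\ln(2/(\eta t^2))\rceil$ independent trials of the following.
   - (a) Pick a uniform $x\in C$, with path $C_0,\dots,C_\ell$. Put $K_{\ell+1}=\emptyset$.
   - (b) For $i=\ell,\dots,0$, let $Q_i$ consist of $\text{MARK}(C_i,\alpha t)$ and all extensions of members of $K_{i+1}$. Put $K_i=\text{SIFT}(C_i,Q_i,t)$.
3. Let $Q$ be the union of the sets $K_0$ from all trials. Return $\text{SIFT}(C,Q,t)$.

The initial call is HEAVY$(X,\theta)$. Give a call to HEAVY the rank $t$, and a call to MEAN the rank $64t$. Every nested call to either procedure at least doubles the rank. A call with $t>1$ returns immediately; for MEAN this is because $Q$ is then empty or $C\in\mathcal P_0$. Hence the recursion ends, and HEAVY is always called with $t\ge\theta$.

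We prove the next two lemmas together, by downward induction on the rank.

### 4.1 Estimating many coefficients at once

**Lemma 4.1** *For each $b\in Q$, the estimate $Y$ returned by* MEAN$(C,Q,t)$ *satisfies $\mathrm EY=c_C(b)$ and $\mathrm E|Y-c_C(b)|^2\le t^2$.*

**Proof** Step 1 is exact. Otherwise put $s=\kappa t\ge\theta$ and $c=c_C(b)$, and let $Y'$ be the value recorded in one trial. It suffices to show that $\mathrm EY'=c$ and $\mathrm E|Y'-c|^2\le3s^2$.

We may imagine that the runs of MARK are made in advance on every cell inside $C$, independently of $x$. Given these runs, $\tau$ is a stopping time. Put $W=\overline{a_\tau}c_\tau$. By induction, given the runs of MARK and the point $x$, the value $Y'$ has mean $W$ and variance at most $|a_\tau|^2s^2$. Lemma 2.1 now gives
$$\mathrm EY'=c,\qquad \mathrm E|Y'-c|^2\le s^2+\mathrm E|W-c|^2.$$

Given the runs of MARK, $W$ has mean $c$. Moreover, either $\tau=0$ for all $x$, in which case $W=c$, or $\tau\ge1$ for all $x$. Therefore
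$$\mathrm E|W-c|^2\le\mathrm E\bigl[|a_\tau|^2|c_\tau|^2\mathbf 1_{\tau\ge1}\bigr].$$

Suppose that $\tau=i\ge1$ and $a_i\ne0$. The function $b_{i-1}$ extends $b_i$ and is not in $J_{i-1}$. So $b_i$ was not returned by the run of HEAVY$(C_i,s)$ inside MARK$(C_{i-1},s)$. Hence $|c_i|<s$, unless that run missed a heavy function.

For each fixed $x$ and $i$, a miss has probability at most $\eta$, by Lemma 4.2. Also $|c_i|\le1$ always, and $a_i$ depends only on $x$. Thus
$$\mathrm E|W-c|^2\le s^2\,\mathrm E|a_\tau|^2+\eta\sum_{i=1}^{\ell}\mathrm E|a_i|^2\le s^2+n\eta\le2s^2.\qquad\square$$

By Chebyshev's inequality, each run inside SIFT$(C,Q,t)$ estimates a given coefficient to within $t/16$ with probability at least $3/4$. So, with probability at least $1-\eta/2$, all the medians are within $t/16$ of the true real and imaginary parts. We then call the run of SIFT *accurate*.

An accurate run has errors at most $t/8$. It selects every $t/2$-heavy member of $Q$, and only $t/4$-heavy ones. In particular it selects at most $16/t^2$ functions, and so returns them all.

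### 4.2 Finding the heavy functions

**Lemma 4.2** *With probability at least $1-\eta$,* HEAVY$(C,t)$ *returns every $t$-heavy function, and its final run of* SIFT*, if there is one, is accurate.*

**Proof** There is nothing to prove for $t>1$. Otherwise fix a $t$-heavy $b$, put $s=\alpha t$, and consider one trial. Let $\tau$ be the first $i$ at which one of the following holds:

- $|c_i|<t/2$;
- $i=\ell$;
- $b_i$ extends an $s$-heavy function on some subcell of $C_i$.

This is a stopping time. Call $x$ *good* if $|c_\tau|\ge t/2$.

If $\tau=0$, every $x$ is good. Otherwise $\tau\ge1$ for all $x$, and $|c_\tau|<s$ because the third condition failed at $\tau-1$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$t\le\mathrm E|a_\tau c_\tau|\le\frac t2\,\mathrm E|a_\tau|+s\,\mathrm E\bigl[|a_\tau|\mathbf 1_{\rm good}\bigr]\le\frac t2+s\sqrt{\Pr[\text{good}]}.$$
In both cases $\Pr[\text{good}]\ge1/(4\alpha^2)$.

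Fix a good $x$. The second or third condition holds at $\tau$. So, by induction, MARK puts $b_\tau$ in $Q_\tau$ with probability at least $1-\eta$. All of $b_\tau,\dots,b_0$ are $t/2$-heavy, and each extends the one before it. If the runs of SIFT are accurate, it follows that $b_i\in K_i$ for $i=\tau,\dots,0$.

Since $(n+2)\eta\le1/2$, a trial finds $b$ with probability at least $1/(8\alpha^2)$. All trials miss $b$ with probability at most $\eta t^2/2$. Sum this over the at most $t^{-2}$ heavy functions, and add $\eta/2$ for the final run of SIFT. □

### 4.3 The running time

**Proof of Theorem 4.1:** By Lemma 4.2, HEAVY$(X,\theta)$ returns a $\theta$-list with probability at least $19/20$. Repeat it $O(\log(2/\delta))$ times. With probability at least $1-\delta$, more than three quarters of the runs succeed in the sense of that lemma.

Keep the functions returned by more than half of the runs, and take medians of the real and imaginary parts of their estimates. Every $\theta$-heavy function is kept. For each kept function, most of its estimates come from successful runs. So the result is a $\theta$-list.

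We measure time in units of $T$. For $t\le1$, let $\mathsf h(t)/t^2$ be the worst-case cost of HEAVY at threshold $t$. Let $\mathsf m(t)/t^2$ be the worst-case cost of MEAN at precision $t$, on sets of size at most $32q^2/t^2$. Calls with $t>1$ are charged to the caller, and we put $\mathsf h(t)=\mathsf m(t)=0$ there.

Outside $\mathcal P_0$, MARK$(C,s)$ returns at most $16q^2/s^2$ functions. So every nontrivial call to MEAN respects the size bound, except possibly in step 3 of HEAVY. There the set is larger by at most the number of trials, and the cost grows by at most that factor. Sets are kept sorted by name.

A trial of MEAN makes $O(nq)$ calls at $\kappa t$, and takes $O(n|Q|)$ restrictions and lookups. The factor $\kappa^2$ in the number of trials cancels against $(\kappa t)^{-2}$ in the cost of those calls. The same cancellation occurs for the calls at $\alpha t$ in HEAVY. Hence, for some $P=(nq\log(4/\theta))^{O(1)}$ with $P\ge2$, independent of $\alpha$ and $\kappa$,
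$$\mathsf m(t)\le P\bigl(\kappa^2+\mathsf h(\kappa t)+\mathsf m(\kappa t)\bigr),$$
$$\mathsf h(t)\le P\bigl(\mathsf h(\alpha t)+\alpha^3(1+\mathsf m(t/32))\bigr).$$
The third factor of $\alpha$ absorbs a factor $O(\log\alpha)$ from the final union and SIFT.

Choose
$$\alpha=\lceil(2P)^{1/\gamma}\rceil,\quad \kappa=\lceil(300P^2\alpha^3)^{1/\gamma}\rceil,\quad A=2P\kappa^2,\quad B=66P\alpha^3A.$$
We claim that $\mathsf m(t)\le At^{-\gamma}$ and $\mathsf h(t)\le Bt^{-\gamma}$. By induction on the rank, for $t\le1$,
$$\mathsf m(t)\le A/2+2PB\kappa^{-\gamma}t^{-\gamma}\le At^{-\gamma},$$
$$\mathsf h(t)\le PB\alpha^{-\gamma}t^{-\gamma}+33P\alpha^3At^{-\gamma}\le Bt^{-\gamma}.$$
Since $B=P^{O(1/\gamma^2)}$, the theorem follows. □

When $1/\theta$ is small compared with $n$, one may instead take $\alpha=\lceil2/\theta\rceil$ and $\kappa=\lceil128/\theta\rceil$. All calls at the enlarged thresholds then return immediately. Up to logarithmic factors, the algorithm makes $n\theta^{-4}$ queries and takes time $Tqn^2\theta^{-6}$.

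## 5 Applications

We first state the consequence for learning.

**Theorem 5.1** *Let $G$ be as in Theorem 1.1, let $L\ge1$ and $\epsilon\in(0,1]$, and fix $\gamma>0$. Given queries to $f$ with $|f|\le1$, one can find in time*
$$(L/\epsilon)^{2+\gamma}\,\mathrm{poly}(n,q)\log(2/\delta)$$
*a function $g$ that satisfies, with probability at least $1-\delta$,*
$$\|f-g\|^2\le\min_{L_G(\varphi)\le L}\|f-\varphi\|^2+\epsilon.$$
*In particular, boolean functions with $L_G(f)\le L$ are learnable in this time. Conversely, if $L^2\le|G|$, learning them with $\epsilon=\delta=1/10$ requires $\Omega(L^2/q)$ queries.*

**Proof** Apply Theorem 1.1 with $\theta=\epsilon/(2L)$, using a smaller $\gamma$ to absorb the logarithms, and then apply Lemma 2.2. The function $g$ has $O(\theta^{-2})$ terms. Each term can be evaluated by $n$ restrictions, with no further queries.

For the lower bound, choose a term $N_j$ of the tower whose index $m$ in $G$ satisfies $L^2/q<m\le L^2$. For adapted matrices, the average of $\rho$ over $N_j$ is a diagonal projection. So the $m$-dimensional space of functions constant on left cosets of $N_j$ is spanned by $m$ members of $\mathcal B_G$. By the Cauchy–Schwarz inequality, each boolean function in this space has $L_G(f)\le\sqrt m\le L$.

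Give the $m$ cosets independent random signs. A learner making at most $m/2$ queries has expected error at least $1/4$. A successful learner has expected error at most $1/5$. □

The same lower bound shows that the exponent $2$ in Theorem 1.1 cannot be reduced.

For nilpotent groups, [3] allows any monomial matrices, adapted or not. Theorem 5.1 gives polynomial time in that setting too, without being told the matrices. Suppose $f$ has norm at most $L$ in a monomial basis, and let $\varphi$ be the sum of its terms with coefficients above $\epsilon/L$. Then $\|f-\varphi\|^2\le\epsilon$, and all these terms have degree $d\le(L/\epsilon)^2$. Each of their basis functions is a unit vector in the span of $d^2$ adapted ones. Hence $\varphi$ has norm at most $L^3/\epsilon^2$ in the adapted basis.

For solvable groups, no such bound on the degree is available.

**Example** Represent the unit quaternions by $SU(2)$, with $\mathbf k$ diagonal. Let $Q_8$ be the quaternion group. The element $z=(-1+\mathbf i+\mathbf j+\mathbf k)/2$ has order three and normalizes $Q_8$. For odd $m$, let
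$$G=Q_8^m\rtimes\langle(z,\dots,z)\rangle\le SU(2)^m.$$
Use the tower that passes through $1<\langle-1\rangle<\langle\mathbf k\rangle<Q_8$ in each factor in turn, and ends with $Q_8^m<G$.

The tensor product $\rho$ of the $m$ defining representations has degree $d=2^m$. It is irreducible already on $Q_8^m$, and its tensor basis is adapted up to phases. If $\chi$ is a nontrivial character of $G/Q_8^m$, then $\rho$, $\chi\rho$ and $\chi^2\rho$ are inequivalent.

Every matrix in $z^{\pm1}Q_8$ has all its entries of the form $(\pm1\pm i)/2$. So $b=\sqrt d\,\rho_{11}$ takes the values $(\pm1\pm i)/\sqrt2$ outside $Q_8^m$. Also $\bar b=\sqrt d\,\rho_{dd}$. The function
$$f=\frac{1+\chi+\chi^2}{3}+\frac{2-\chi-\chi^2}{3}\cdot\frac{b+\bar b}{\sqrt2}$$
is therefore boolean, and $L_G(f)=1+4\sqrt2/3<3$.

The second summand has squared norm $2/3$ and lies entirely in degree $2^m$. An algorithm confined to representations of polynomial degree misses all of it. Our algorithm finds all nine coefficients of $f$ in time polynomial in $m$.

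## 6 Conclusions

Boneh's theorem extends from nilpotent groups to all solvable groups, with an almost optimal dependence on the norm and no dependence on the degrees. The algorithm uses only the fact that basis functions restrict to multiples of basis functions.

Three questions remain. Our bound is polynomial in the largest prime $q$, whereas for abelian groups a polynomial in $\log q$ is possible [1]. The degree of our polynomial in $n$ grows as $\gamma$ tends to zero, and we do not know whether time $\theta^{-2}\,\mathrm{poly}(n,q,\log(1/\theta))$ can be achieved. Finally, groups with very large non-abelian chief factors, such as the symmetric groups, have no admissible tower with small $q$ and are not covered.

## A Proof of Theorem 3.2

Let $G$ be as in case (a). The word *efficient* will mean deterministic time $\mathrm{poly}(n,q)$. We use three known tools.

**(T1) Subgroups.** Given generators of $K\le G$, one can efficiently compute generators of every $K\cap N_j$. One can also decide whether $yK$ meets $xN$, for an end $N$ of a layer, and find a common element. Both follow from induced polycyclic sequences [14, Chapter 8].

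**(T2) Stabilizers.** Luks [19] proved that, in a solvable matrix group over a finite field, membership can be tested and vector stabilizers can be found. The time is polynomial in the input length and the largest prime factor of the group order.

We use this as follows. Let $K\le G$ act on $\mathbb F_p^m$ through a computable homomorphism $\phi$. Then the set of elements of $K$ carrying a vector $v$ to a vector $v'$ can be computed efficiently, as a coset or as the empty set.

To see this, compute the stabilizer of $(v,v')$ in $\phi(K)\wr\mathbb Z_2$. It contains an element exchanging the two summands exactly when some matrix in $\phi(K)$ carries $v$ to $v'$, and such an element supplies that matrix. To pass back to $K$, take a polycyclic sequence $k_1,k_2,\dots$ with prime steps, and let $K_j=\langle k_1,\dots,k_j\rangle$. Membership tests in the groups $\phi(K_j)$ give a preimage of any matrix, one exponent at a time. The kernel of $\phi$ is generated by the elements $k_j^{-1}k_j'$, where $j$ ranges over the indices for which $\phi(k_j)$ has a preimage $k_j'\in K_{j-1}$.

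**(T3) Quadratic vectors.** Let $\omega=e^{2\pi i/p}$. A function on $\mathbb F_p^m$ is *quadratic* if it vanishes outside an affine subspace and equals a constant times a quadratic phase on it. For odd $p$, a quadratic phase is $\omega^F$ with $\deg F\le2$. For $p=2$, it is $i^F$, where $F$ is an integer polynomial of degree at most two with even mixed coefficients.

This class is closed under products, complex conjugation, affine substitution and summation over a variable. A summation either completes a square or imposes a linear constraint. A unique normal form of the result, including the constant, can be computed efficiently. This is the arithmetic of stabilizer states [9, 15].

### A.1 Computing in the lines

Let $1=M_0<M_1<\cdots$ be the ends of the layers. For $e_1,e_2\in\mathcal E(M_r)$, an *arrow of level $r$* from $e_2$ to $e_1$ over $xM_r$ is a nonzero element of $e_1\mathbb C[xM_r]e_2$. Let $\mathcal T(e_1,e_2)$ be the set of $x$ for which such an arrow exists. By Lemma 3.1, $\mathcal T(e,e)$ is a subgroup. The set $\mathcal T(e_1,e_2)$ is either empty or a left coset of $\mathcal T(e_2,e_2)$.

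**Lemma A.1** *The idempotents can be given unique names, and the arrows can be encoded, so that the following operations are efficient:*

1. *multiplying two arrows, or taking an adjoint;*
2. *finding the ratio of two arrows in the same line;*
3. *computing $\mathcal T(e_1,e_2)$;*
4. *lifting $x\in\mathcal T(e_1,e_2)$ to a unitary arrow over $xM_r$.*

**Proof** At level $0$ the only idempotent is $1$, and the arrows are the nonzero multiples of group elements. We pass from $M=M_r$ to $N=M_{r+1}$, where $N/M$ is an elementary abelian $p$-group.

*Coordinates.* For $e\in\mathcal E(M)$, use (T1) to find a basis of $A_e=(\mathcal T(e,e)\cap N)/M$. Lift it to unitary arrows $U_1,\dots,U_m$. Each $U_i^p$ is a multiple of $e$, so after computing a ratio we can rescale to get $U_i^p=e$. Further ratios give the relations $U_iU_j=\omega^{k_{ij}}U_jU_i$.

The elements $U^v=U_1^{v_1}\cdots U_m^{v_m}$, for $v\in\mathbb F_p^m$, form a basis of $R_e$. They satisfy
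$$U^vU^{v'}=\omega^{\beta(v,v')}U^{v+v'}$$
for a known bilinear form $\beta$. Call an element of $R_e$ *quadratic* if its coefficient vector is quadratic. By (T3), such elements are closed under products and adjoints, and both operations are efficient.

*Names.* The centers in the proof of Lemma 3.2, and hence $I_e$, are found from $(k_{ij})$ by linear algebra. A refinement $e'\in\mathcal E(N)$ of $e$ is a product of projections
$$\frac1p\sum_{j=0}^{p-1}(\zeta U^v)^j,\qquad(\zeta U^v)^p=e,$$
one for each $v$ in a fixed basis of $I_e$. So $e'$ is quadratic. Its name is the name of $e$ followed by the scalars $\zeta$. All choices are made deterministically, so names are unique.

*Codes.* A unitary arrow $u$ of level $r$ from $e_2$ to $e_1$ gives an isomorphism $w\mapsto u^*wu$ from $R_{e_1}$ to $R_{e_2}$. It sends each generator to some $\zeta U^v$. Since the image has $p$-th power $e_2$, the scalar $\zeta$ is a $p$-th root of unity for odd $p$, and a fourth root for $p=2$.

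Call the list of these images the *tableau* of $u$. It can be found with polynomially many products and ratios of level $r$. Tableaux can be composed and inverted, and by (T3) they can be applied to quadratic elements. None of this needs further operations of level $r$.

Let $e_i'\in\mathcal E(N)$ refine $e_i$. We encode an arrow from $e_2'$ to $e_1'$ as a product $uw$. Here $u$ is a unitary arrow of level $r$ from $e_2$ to $e_1$, stored with its tableau, and $w\in R_{e_2}$ is quadratic. For example, $e'$ is encoded as $e\cdot e'$. The lifting operation below shows that every line is spanned by an element of this form.

The Euclidean norm of $uw$ is that of $e_2$ times the length of the coefficient vector of $w$. So norms can be computed recursively.

*Products and adjoints.* Use the identities
$$(uw)(u'w')=(uu')\bigl((u'^*wu')w'\bigr),\qquad(uw)^*=u^*(uw^*u^*).$$
Each takes one operation of level $r$.

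*Ratios.* Suppose $uw$ and $u'w'$ lie in the same line. By linear algebra in $N/M$, find $v$ such that $u'$ and $uU^v$ lie over the same coset of $M$. One ratio of level $r$ gives $u'=c\,uU^v$. Then $u'w'=u(cU^vw')$, and we compare $w$ with $cU^vw'$. This also shows how to rewrite a code with a prescribed first factor $u$.

*The sets $\mathcal T$.* The space $e_1\mathbb C[xN]e_2$ is zero unless $xN$ contains some $y\in\mathcal T(e_1,e_2)$. In that case it equals $uR_{e_2}$, where $u$ is a lift of any such $y$. Thus $x\in\mathcal T(e_1',e_2')$ if and only if such a $y$ exists and
$$(u^*e_1'u)\,R_{e_2}\,e_2'\ne0.\tag{2}$$
Condition (2) says that two primitive idempotents lie in the same simple component of $R_{e_2}$. Equivalently, they define the same character of its center.

That center is spanned by the elementary abelian group $Z$ of central elements $\zeta U^v$ whose $p$-th power is $e_2$. The group $\mathcal T(e_2,e_2)$ acts on $Z$ through the tableaux of its lifts. The action is well defined, since scalar factors cancel in a conjugation. So the group acts linearly on the dual space of $Z$.

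Fix $y_0\in\mathcal T(e_1,e_2)$, and use it to transport the central character of $e_1'$ to $Z$. Then (2) holds for $y=y_0k$ exactly when $k\in\mathcal T(e_2,e_2)$ carries one known vector of the dual space to another. We find all such $k$ by (T2). Multiplying the resulting set of elements $y$ by $N$ gives $\mathcal T(e_1',e_2')$.

*Lifts.* Given $x\in\mathcal T(e_1',e_2')$, use (T1) to find $y\in xN\cap\mathcal T(e_1,e_2)$. Lift $y$ to $u$ and compute its tableau. By (T3), the coefficient of $U^{v'}$ in
$$w_v=(u^*e_1'u)\,U^v\,e_2'$$
is a quadratic function of the pair $(v,v')$. By (2) it is not identically zero, and its normal form supplies a $v$ with $w_v\ne0$. Return $uw_v$, rescaled to be unitary.

*Cost.* An operation involves at most three given idempotents. At each lower level, only the at most three idempotents that they refine can occur. We compute the coordinates and the sets $\mathcal T$ for these once, from the bottom up, and store them. With these tables, the operations of level $r+1$ make the following calls at level $r$, in addition to polynomial work:

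- a product or adjoint makes one call of the same kind;
- a ratio makes one ratio call and polynomially many products;
- a lift makes one lift call and polynomially many products, adjoints and ratios.

Each kind of operation calls itself only once, and there are at most $n$ levels. Taking the three kinds in this order shows that all costs are polynomial. The tables then take polynomial time as well. Code lengths grow additively with the level.

Finally, the scalars that arise can be stored exactly. Each is the square root of a rational number of polynomial length times a root of unity. Gauss sums contribute eighth roots and powers of $\omega$, and each layer requires only one further extraction of $p$-th roots. So the order of the root divides $8|G|$. □

### A.2 Restrictions and extensions

Consider a layer $M=S_0<\dots<S_k=N$ and a cell $yS_i\subseteq xN$ with $i\ge1$. A member of $\mathcal B_{yS_i}$ lies in some space $V=e_1\mathbb C[xN]e_2$. Let $u$ be the lift of a deterministically chosen element of $xN\cap\mathcal T(e_1,e_2)$, so that $V=uR_{e_2}$. We call $u$ the *standard lift*. It depends only on $xN$, $e_1$ and $e_2$.

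In the basis $(uU^v)$, each operator of $\Gamma$ translates $v$ and multiplies by a linear phase and a constant. These data are read from the tableau of $u$. Generators of $\Gamma_i$ modulo scalars are found by linear algebra on the shifts, and each generator $\pi$ can be scaled so that $\pi^p=1$.

An eigenvector on an orbit is obtained from a single $uU^v$ by applying one projection $p^{-1}\sum_j(\omega^h\pi)^j$ for each generator, with suitable $h\in\mathbb F_p$. It therefore equals $uw$ with $w$ quadratic. Fix its phase by making the first nonzero coefficient of $w$ positive. Its name consists of $e_1$, $e_2$ and the normal form of $w$.

To restrict this function to a subcell, restrict $w$ to the corresponding affine subspace and normalize. If $i=1$, the result is zero or a multiple of one $uU^v$. When $M=1$ this is a multiple of a point. Otherwise it is an arrow of the level of $M$, and we obtain its name by rewriting its code with the standard lift of the layer below. In each case the normalizing factor is the required multiple.

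To list the extensions of a function $b'$ on a subcell, first write it, up to a scalar, in the form $uw$. For $i>1$ its name already has this form. For $i=1$, recover $e_1$ and $e_2$ from the eigenvalues of $b'$ under the group $\Gamma$ of the layer below; when $M=1$ both equal $1$. Then $b'$ is a multiple of the unique $uU^v$ that lies over the subcell.

If $\Gamma_i=\Gamma_{i-1}$, the only extension is $b'$ itself, extended by zero and rescaled. Otherwise take $\pi\in\Gamma_i\setminus\Gamma_{i-1}$ with $\pi^p=1$. The extensions are the normalized vectors
$$\sum_{j=0}^{p-1}(\omega^h\pi)^j\,b',\qquad h\in\mathbb F_p.$$

All these steps are efficient by Lemma A.1 and (T3). A cell is specified by the leading exponents of a normal word, so the operations on cells are immediate. This proves Theorem 3.2. □
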